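# Optimal Equilibration Time of Adapted Diffusions at Low Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast an adapted diffusion on a torus can approach its Gibbs measure when the scalar diffusion coefficient takes values in [0,1] and may depend on position and time. The least time in which the worst-case total variation error can be made arbitrarily small is bounded below by the logarithmic Sobolev constant. The main result is that this bound is asymptotically exact at low temperature, provided that the dimension is at least two and the smooth Hamiltonian has a single slowest transition. Under the same assumptions we find the whole limiting curve of optimal errors. For two valleys of equal weight, the optimal error after τ relaxation times tends to $(2-\tau)_+/(2+\tau)$, whereas every time-independent coefficient leaves an error of at least $e^{-\tau}$. Examples show that neither assumption can be dropped.**

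***Index Terms*—Diffusion processes, logarithmic Sobolev inequality, metastability, optimization methods.**

## I. Introduction

Diffusion methods of global optimization rely on the concentration of a cold Gibbs measure near the global minima of its energy [2], [3]. Their cost is governed by the time needed to approach that measure.

Let $\mathsf X=\mathbb R^d/\mathbb Z^d$, let $H$ be smooth with $\min H=0$, and let $\delta>0$ be the temperature. The Gibbs measure is

$$d\mu=\rho\,dx,\qquad \rho=Z^{-1}e^{-2H/\delta}.$$

Poliannikov, Zhizhina, and Krim [1] considered the dynamics

$$dX=\Big(-\omega\nabla H+\frac\delta2\nabla\omega\Big)dt+\sqrt{\delta\omega}\,dW, \tag{1}$$

which preserves $\mu$ for every smooth $\omega\ge0$. They worked in dimension one with a fixed function $\omega(x)$. From the remainder of the Euler scheme they concluded that adapting $\omega$ to $H$ can improve the constant in the speed of convergence, but not its order. They left the best choice of $\omega$ open.

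We ask how much adaptation can achieve in (1) if $\omega$ may also vary in time. A normalization is needed, because multiplying $\omega$ by a constant only rescales time. We impose $0\le\omega\le1$, which the coefficient proposed in [1] satisfies after such a rescaling. The classical diffusion is $\omega\equiv1$, so the only freedom is to slow it down locally. For $d\ge2$ and Hamiltonians with a single slowest transition, we solve this problem in the limit $\delta\to0$. The optimal error reaches zero at a finite time, and that time is asymptotic to the logarithmic Sobolev constant of the classical diffusion.

The closest work on the choice of $\omega$ optimizes the spectral gap, or a bound on it, over time-independent coefficients under integral normalizations [4], [5]. The logarithmic Sobolev constant is known to control mixing times up to constant or logarithmic factors [6], [7]. Its low-temperature asymptotics, including the logarithmic mean that appears below, are due to Menz and Schlichting [8] for Morse functions. Our contribution is to identify it, with factor one, as an optimal control time.

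It is also known that time-dependent coefficients can make particular solutions of parabolic equations vanish in finite time [9] or decay superexponentially [10]. Hess-Childs and Rowan [11] dissipate all initial data by a rough flow in the limit of small diffusivity. Our preliminary construction shares with theirs the idea of averaging on a hierarchy of cells. These works do not determine an optimal time. The mechanism that attains our constant is the counterflow heat exchanger [12], [13].

Section II states the results. Section III describes the asymptotically optimal coefficient. Section IV gives three examples, two of which show that the assumptions are needed. Section V concludes, and the main theorem is proved in the Appendix.

## II. Theoretical Results

A *schedule* of duration $T$ is a function $\omega=\sigma^2$, where $\sigma:[0,T]\times\mathsf X\to[0,1]$ is smooth apart from finitely many jumps in time. Equation (1) then has a unique solution. Put $P_\omega f(x)=\mathbb E_xf(X_T)$ and

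$$\mathrm{err}(\omega)=\sup_{|f|\le1}\|P_\omega f-\mu(f)\|_\infty .$$

Let $\mathrm{err}^*(T)$ be the infimum of $\mathrm{err}(\omega)$ over schedules of duration $T$. The *equilibration time* is

$$T^*=\inf\{T:\ \mathrm{err}^*(T)=0\}.$$

The schedule may thus depend on $H$, on $\delta$, and on the required accuracy.

Write $\mathcal E_D(f)=\frac\delta2\int_D|\nabla f|^2d\mu$ and $\mathcal E=\mathcal E_{\mathsf X}$. Let $C_P$ and $C_{LS}$ be the least constants in

$$\mathrm{Var}_\mu f\le C_P\,\mathcal E(f),\qquad \mathrm{Ent}\,f^2:=\int f^2\log\frac{f^2}{\mu(f^2)}\,d\mu\le C_{LS}\,\mathcal E(f).$$

Then $C_P$ is the relaxation time of the classical diffusion, and linearization gives $C_{LS}\ge2C_P$. Unmarked norms and scalar products are those of $L^2(\mu)$.

*Proposition 1:* For every $d$, $H$, and $\delta$, we have $T^*\ge C_{LS}$.

*Proof:* We use a computation of Donsker–Varadhan type [14]. For smooth $u_0>0$, we have $P_\omega u_0=u(T)$, where $u$ is the smooth solution of

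$$\partial_tu=\frac\delta2\,\rho^{-1}\nabla\cdot(\rho\,\omega\nabla u),\qquad u(0)=u_0, \tag{2}$$

with the schedule read backwards. For $f\in H^1$, integration by parts gives

$$\frac d{dt}\int f^2\log u\,d\mu=\frac\delta2\int\omega\left(|f\nabla\log u-\nabla f|^2-|\nabla f|^2\right)d\mu. \tag{3}$$

Hence, if $\omega$ vanishes outside $D$,

$$\int f^2\log\frac{u_0}{P_\omega u_0}\,d\mu\le T\,\mathcal E_D(f). \tag{4}$$

By approximation, (4) holds for all measurable $u_0$ bounded away from $0$ and $\infty$. Take $f$ smooth and positive, put $u_0=f^2$, and let $\mathrm{err}(\omega)\to0$. ■

Let $\lambda_1=1/C_P\le\lambda_2$ be the first two nonzero eigenvalues of $\mathcal E$. A schedule that improves on the classical rate must vary in time and must take small values.

*Proposition 2:* If $\omega$ is independent of time, or if $\omega\ge\lambda_1/\lambda_2$ everywhere, then $\|P_\omega-\mu\|\ge e^{-T/C_P}$. In the first case, also $\mathrm{err}(\omega)\ge e^{-T/C_P}$.

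*Proof:* Let $\phi$ be a unit eigenfunction for $\lambda_1$. In the first case $P_\omega$ is symmetric, and the spectral theorem and Jensen's inequality give $\langle\phi,P_\omega\phi\rangle\ge e^{-\lambda_1T}$. Interpolation gives $\|P_\omega-\mu\|\le\mathrm{err}(\omega)$.

In the second case we use the cone argument from the theory of inertial manifolds [15]. Solve (2) with $u_0=\phi$, and split $u=u'+u''$ into parts parallel and orthogonal to $\phi$. Then

$$\tfrac12\tfrac d{dt}\big(\|u'\|^2-\|u''\|^2\big)\ge-\mathcal E(u')+\tfrac{\lambda_1}{\lambda_2}\mathcal E(u'')\ge-\lambda_1\big(\|u'\|^2-\|u''\|^2\big),$$

so $\|u'(T)\|\ge e^{-\lambda_1T}$. ■

For a finite set $M\subset\mathsf X$, define

$$E(M)=\sup_x\ \inf_{\gamma}\Big(\max_\gamma H-H(x)\Big),\qquad E_k=\inf_{|M|=k}E(M),$$

where $\gamma$ runs over continuous paths from $x$ to $M$. The number $E_1$ is the critical depth of simulated annealing. By Holley, Kusuoka, and Stroock [16],

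$$\delta\log C_P\to2E_1\quad\text{as }\delta\to0. \tag{5}$$

*Proposition 3:* If $d\ge2$, then $\delta\log T^*\to2E_1$ as $\delta\to0$.

*Proof:* See Appendix C. ■

We say that $H$ has a *single slowest transition* if $E_2<E_1$. This holds for a Morse function with exactly two local minima. It also holds for a Morse function with one global minimum and a unique deepest well among the others.

Under this condition, the Appendix divides $\mathsf X$, up to a null set, into two open *valleys* that do not depend on $\delta$. There is a number $E'<E_1$ such that any two points $x,y$ of one valley are joined by a path on which $H\le\max(H(x),H(y))+E'$. Let $p\le q=1-p$ be the Gibbs masses of the valleys, and put

$$\Phi_p(\tau)=\Big(1+q\int_0^\tau e^{(q-p)s}ds\Big)^{-1},\qquad \Theta(p)=\frac{\log q-\log p}{q-p},$$

with $\Theta(1/2)=2$. The function $\Phi_p$ decreases from $1$ and equals $p$ at $\tau=\Theta(p)$.

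*Theorem 1:* Let $d\ge2$, and let $H$ be smooth with $E_2<E_1$. Then, as $\delta\to0$,

$$T^*\sim C_{LS}\sim\Theta(p)\,C_P, \tag{6}$$

and for every fixed $\tau>0$,

$$\mathrm{err}^*(\tau C_P)=2\big(\Phi_p(\tau)-p\big)_++o(1). \tag{7}$$

*Proof:* See the Appendix. ■

No nondegeneracy of the critical points is assumed.

## III. Speed of Convergence and Choice of the Coefficient

Regard the solution of (2) as heat, with one valley initially hot and the other cold. The classical diffusion slows down as the two temperatures approach each other. A coefficient that vanishes on suitable sets can instead divide each valley into insulated parcels and connect one parcel from each side at a time. Fresh hot parcels meet cold parcels that are already warm, and nearly exhausted hot parcels meet fresh cold ones. This keeps up the temperature difference across the barrier.

Here is the corresponding finite model. Fix $0<p\le1/2$, $\tau>0$, and integers $n\ge m$, and put $\alpha=1-e^{-\tau/m}$. Start from $a_1=\dots=a_n=1$ and $b_1=\dots=b_n=0$. The *contact* $(i,j)$ is the map

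$$(a_i,b_j)\mapsto\big(a_i-q\alpha(a_i-b_j),\ \ b_j+p\alpha(a_i-b_j)\big). \tag{8}$$

For $i=1,\dots,n-m+1$ in turn, perform the contacts $(i,i),\dots,(i,i+m-1)$. The next statement is a discrete form of the classical effectiveness formula for counterflow [12].

*Proposition 4:* The final average of the $a_i$ tends to $\Phi_p(\tau)$ as $n\to\infty$ and then $m\to\infty$.

*Proof:* Put $\beta=(1-p\alpha)/(1-q\alpha)$ and $w_k=w\beta^{m-k}$. Set $u_m=(1-q\alpha)w$ and $v_m=0$, and define

$$u_{k-1}=u_k+q\alpha w_k,\qquad v_{k-1}=v_k+p\alpha w_k.$$

Choose $w$ so that $u_0=1$. Downward induction gives $u_{k-1}-v_k=w_k$. Thus a contact maps $(u_{k-1},v_k)$ to $(u_k,v_{k-1})$.

If the initial values of $b_1,\dots,b_m$ are replaced by $v_1,\dots,v_m$, then each $a_i$ with $i\le n-m+1$ runs through $u_0,\dots,u_m$. Contacts contract the norm $p\sum|a_i|+q\sum|b_j|$. Hence the true final average is $u_m+O(1/n)$ for fixed $m$. Finally,

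$$\frac1{u_m}=1+\frac{q\alpha}{1-q\alpha}\sum_{k=0}^{m-1}\beta^k\longrightarrow\frac1{\Phi_p(\tau)}.\qquad■$$

Two further facts are needed to turn this into a schedule. Insulating almost all the mass must leave the conductance of the barrier asymptotically unchanged (Lemma 5). It must also be possible to average each valley to arbitrary accuracy in a time $o(C_P)$ that is independent of the accuracy (Lemma 4). Both facts use $d\ge2$.

## IV. Examples

### A. Example 1: Two Equal Wells

Let $d=2$ and $H=2-\cos4\pi x_1-\cos2\pi x_2$. Then $E_1=2$ and $E_2=0$. Small neighborhoods of the two minima belong to different valleys, so $p\to1/2$. Theorem 1 gives

$$T^*\sim2C_P,\qquad \mathrm{err}^*(\tau C_P)\to\frac{(2-\tau)_+}{2+\tau}.$$

Asymptotically, two relaxation times are necessary and sufficient for arbitrary accuracy.

### B. Example 2: The Circle

In dimension one, the setting of [1], the order of convergence remains exponential even for time-dependent coefficients.

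*Proposition 5:* If $d=1$, there is $\Lambda=\Lambda(H,\delta)<\infty$ such that $\mathrm{err}^*(T)\ge\frac12e^{-\Lambda T}$ for all $T$. In particular, $T^*=\infty$.

*Proof:* Take disjoint closed arcs $I_1,I_2,I_3$ and smooth $f_i$ supported in $I_i$ with $\mu(f_i^2)=1$. Let $X^i$ be independent solutions of (1) with initial laws $f_i^2\mu$.

Let $V\ge0$ be smooth and vanish exactly on $I_i$. Adding the term $-kVu$ to (2) leaves (3) unchanged for $f=f_i$. With $u_0=1$, the Feynman–Kac formula and Jensen's inequality give

$$\mathbb E\exp\Big(-k\int_0^TV(X^i_t)\,dt\Big)\ge e^{-T\mathcal E(f_i)}.$$

Letting $k\to\infty$, we see that $X^i$ stays in $I_i$ with probability at least $e^{-T\mathcal E(f_i)}$.

We now follow Karlin and McGregor [17]. By independence,

$$\det[\mathbb P(X^i_T\in I_j)]=\mathbb E\det[1_{I_j}(X^i_T)].$$

Paths that collide contribute zero, by the strong Markov property at the first collision. All other paths keep their cyclic order and contribute $0$ or $1$, because cyclic permutations of three objects are even. So the determinant is at least $e^{-2\Lambda T}$, where $2\Lambda=\sum_i\mathcal E(f_i)$. Subtracting its first row from the other two shows that it is at most $4\,\mathrm{err}(\omega)^2$. ■

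### C. Example 3: Three Equal Wells

Let $d\ge2$ and $H=1-\cos6\pi x_1$, so that $E_1=E_2=2$.

*Proposition 6:* For this Hamiltonian, $\liminf_{\delta\to0}T^*/C_{LS}>1$.

*Proof:* Let $A_i=\{|x_1-i/3|<1/6\}$ for $i=1,2,3$, and put

$$\kappa=\frac\delta2\Big(\int_0^{1/3}\rho^{-1}dx_1\Big)^{-1}.$$

Then $\delta\log\kappa\to-4$.

We first bound $C_{LS}$. For smooth $f>0$, let $y_i^2$ be the mean of $f^2$ over $A_i$, with $y_i>0$. The entropy of $f^2$ is the sum of the entropies within the $A_i$ and the entropy of $(y_i^2)$ under the uniform law on three points. The first part is at most $e^{o(1/\delta)}\mathcal E(f)$. This follows from (4) and Lemma 4 of the Appendix with $b=0$, using a tree that leads to the central hyperplane of $A_i$ and then along it. The second part is at most $\frac{\log2}3\sum_{i<j}(y_i-y_j)^2$, by the sharp inequality for the complete graph [6, Appendix].

Put $F(x_1)=(\int f^2dx_2\cdots dx_d)^{1/2}$, so that $\mathcal E(F)\le\mathcal E(f)$. The Cauchy–Schwarz inequality gives

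$$\kappa\sum_{i<j}\big(F(i/3)-F(j/3)\big)^2\le\mathcal E(f).$$

Since $\rho$ decreases away from the center of $A_i$, it also gives $|y_i-F(i/3)|^2\le C\delta^{-1}\mathcal E(f)$. Therefore

$$3\kappa C_{LS}\le\log2+o(1). \tag{9}$$

We now bound $T^*$. Let $h_i(x_1)$ equal $1$ at $i/3$ and $0$ at the other two minima, with $\rho h_i'$ constant between consecutive minima. Put $f_i=(1+h_i)/\sqrt2$. Then $\mathcal E(f_i)=\kappa$.

Fix a smooth partition of unity $(\chi_i)$ with $\chi_i=1$ near $\{x_1=i/3\}$. For a schedule of duration $T$ with $\mathrm{err}(\omega)\le\delta$, let $u_i$ solve (2) with initial value $(1+3\chi_i)/2$. Then $\frac12\le u_i\le2$ and $\sum u_i=3$. As $\delta\to0$, we have $u_i(T)\to1$ uniformly and $\int f_i^2\log u_i(0)\,d\mu\to\frac13\log2$. Put

$$e_i=\nabla\log(u_i/f_i),\qquad \mathcal D=\frac\delta2\int_0^T\!\!\int\omega\sum_i|e_i|^2\,d\mu\,dt.$$

Since $f_i^2\ge\frac12$, summing (3) over $i$ yields

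$$3\kappa T\ge\log2+\tfrac12\mathcal D-o(1). \tag{10}$$

We claim that $|\nabla u_1|^2\le C\sum|e_i|^2$ wherever $u_1\ge7/4$, with an absolute constant $C$. Between minima 2 and 3 this is clear, because $f_1$ is constant there. Between minima 1 and $j$, we have $\nabla f_j=-\nabla f_1$, and the third function is constant. Hence

$$0=\sum_i\nabla u_i=\sum_iu_ie_i+\Big(\frac{u_1}{f_1}-\frac{u_j}{f_j}\Big)\nabla f_1.$$

Here $u_j\le3/4$, so the bracket is at least $\frac7{4\sqrt2}-\frac{3\sqrt2}4=\frac1{4\sqrt2}$. This bounds $\nabla f_1$, and the claim follows from $\nabla u_1=u_1(e_1+\nabla f_1/f_1)$.

The integral $\int(u_1-7/4)_+^3\,d\mu$ falls from $1/192-o(1)$ to $0$. By (2) and the claim, its total decrease is at most $C\mathcal D$. So $\mathcal D$ is bounded below by a positive constant, and (9) and (10) finish the proof. ■

## V. Conclusion

For $d\ge2$ and a single slowest transition, the logarithmic Sobolev constant is asymptotically the least time in which an adapted diffusion with $0\le\omega\le1$ can attain arbitrary accuracy at low temperature. Formula (7) gives the best error on the scale of the relaxation time.

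These results describe the limit of the method and do not provide a practical algorithm. The schedules use global knowledge of $H$, and their gradients are not controlled. We treat continuous time at a fixed temperature, so the theorem of [1] on the Euler scheme is unaffected. When several transitions are equally slow, Proposition 3 gives the exponential order of $T^*$, but Example 3 shows that the constant can change. Its value in that case remains open.

## Appendix: Proof of Theorem 1

Throughout, $d\ge2$, and constants $c,C$ do not depend on $\delta$. We write $\bar f_Y$ for the $\mu$-mean of $f$ over $Y$. The operator $\Pi_Y$ replaces $f$ by $\bar f_Y$ on $Y$ and leaves it unchanged elsewhere. For a partition $\mathcal Y$, put $\Pi_{\mathcal Y}=\prod_{Y\in\mathcal Y}\Pi_Y$. For open $D$, let $C_P(D)$ be the least constant in $\int_D|f-\bar f_D|^2d\mu\le C_P(D)\mathcal E_D(f)$ on $H^1(D)$.

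### A. Attainable Operators

For open $D$, let $\mathcal S_T(D)$ be the strong closure in $L^2(\mu)$ of the operators $P_\omega$, over schedules of duration at most $T$ that are compactly supported in $D$. Its elements are Markov operators that preserve $\mu$, act as the identity off $D$, and satisfy $S\Pi_D=\Pi_DS=\Pi_D$. Durations add under composition, and operators on disjoint sets can be run simultaneously. Put

$$\mathcal T(D)=\inf\{T:\ \Pi_D\in\mathcal S_T(D)\}.$$

For time-independent $\omega$, smooth functions are preserved by the semigroup and form a core. So the semigroup is the one associated with the closure of the form $\frac\delta2\int\omega|\nabla f|^2d\mu$.

Let $G\subset D$ be open, and let cutoffs $\sigma_k\in C_c^\infty(G)$ increase to $1_G$. The corresponding forms increase to $\mathcal E_G$, with domain $\{f\in L^2:f|_G\in H^1(G)\}$. Increasing closed forms converge in the strong resolvent sense [18]. Hence the Neumann semigroup $\mathsf N^G_t$ of $G$, extended by the identity, lies in $\mathcal S_t(D)$.

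The operator $\mathsf N_1^{\mathsf X}$ is compact on $L^2$ and bounded from $L^2$ to $L^\infty$. Placing it before and after an approximating sequence turns strong convergence into uniform convergence. Thus

$$\mathrm{err}^*(T+2)\le\|S-\Pi_{\mathsf X}\|_{\infty\to\infty}\quad\text{for }S\in\mathcal S_T(\mathsf X),\qquad T^*\le\mathcal T(\mathsf X)+2. \tag{11}$$

We also use a standard extension property. Remove a fixed finite pattern of disjoint closed boxes from the interior of a cube. What remains is a connected Lipschitz domain, since $d\ge2$. Every $H^1$ function on it extends to the cube with Dirichlet integral multiplied by at most $C$. The constant is invariant under scaling. The same holds with the weight $\rho$ for cubes of side at most $\delta$.

### B. Averaging a Small Cube

In Lemma 1, $Q$ is the open unit cube, $\mathcal Q$ is its partition into $3^d$ equal cubes, and the generator is $\rho^{-1}\nabla\cdot(\rho\,\omega\nabla)$ for a smooth probability density $\rho$ on $Q$.

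*Lemma 1:* There are $\eta_0,T_0>0$, depending only on $d$, such that if $|\nabla\log\rho|\le\eta_0$, then some $S\in\mathcal S_{T_0}(Q)$ satisfies $\Pi_{\mathcal Q}S\Pi_{\mathcal Q}=\Pi_Q$.

*Proof:* First let $\rho=1$. Call the operator of a time-independent schedule a *step*. Let $Y\subset Q$ have positive measure. Approximate $Y$ in measure by finitely many balls, and join them by thin tubes to form a connected open set $G\Subset Q$. If $\{\omega>0\}=G$, the step converges strongly to $\Pi_G$ as its duration grows. Hence $\Pi_Y$ is a strong limit of steps with $|\{\omega>0\}|\le2|Y|$.

Write $\mathcal Q=\{Q_0,\dots,Q_J\}$ and $\nu=3^{-d}$. Split each $Q_a$ into sets $Z_{aij}$, $0\le i,j\le J$, of measure $\nu^2(1_{a=i}+1_{a=j})/2$. The sets $U_i=\bigcup_{a,j}Z_{aij}$ and $V_j=\bigcup_{a,i}Z_{aij}$ form partitions $\mathcal U,\mathcal V$ with $|U_i\cap V_j|=\nu^2$. For $g_i=2(1_{Q_i}-\nu)$, we have

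$$\Pi_{\mathcal U}g_i=1_{U_i}-\nu,\qquad \Pi_{\mathcal V}g_j=1_{V_j}-\nu.$$

So the matrix $\langle g_i,\Pi_{\mathcal U}\Pi_{\mathcal V}g_j\rangle$, $1\le i,j\le J$, vanishes.

We next perturb its entries independently. Put $c=\nu^2/(2J^2)$ and $n=260J^2$. Choose disjoint sets $Y^\pm_{ijl}$, for $1\le i,j\le J$ and $1\le l\le n$, each made of two halves of measure $2c/n$:

- the halves of $Y^+_{ijl}$ lie in $U_i\cap V_0$ and $U_0\cap V_j$;
- the halves of $Y^-_{ijl}$ lie in $U_i\cap V_j$ and $U_0\cap V_0$.

If $f$ and $g$ take the values $f',f''$ and $g',g''$ on the halves of such a set $Y$, then

$$\langle f,(\Pi_Y-I)g\rangle=-\frac cn(f'-f'')(g'-g'').$$

Thus inserting $\Pi_{Y^\pm_{ijl}}$ between $\Pi_{\mathcal U}$ and $\Pi_{\mathcal V}$ changes entry $(i,j)$ by $\pm c/n$ and changes no other entry. These changes add, since the sets are disjoint.

Replace every projection by an approximating step. For $\theta\in[-1,1]^{J\times J}$, run the step for $Y^\pm_{ijl}$ for the fraction $\min\{1,(\pm n\theta_{ij}-l+1)_+\}$ of its duration. This defines a strongly continuous family $S(\theta)$ of duration at most some $T_0$. Let $M_{ij}(\theta)$ be the covariance of $g_i$ and $S(\theta)g_j$.

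Choose the approximations so that $|M_{ij}(\theta)-c\theta_{ij}|\le c/4$ at the finitely many $\theta$ for which $n\theta$ is integral. Rounding any other $\theta$ toward zero deletes at most $J^2$ incomplete steps. Each acts on a set of measure at most $8c/n$, and $|g_i|\le2$, so each affects an entry by at most $64c/n$. Hence $|M_{ij}(\theta)-c\theta_{ij}|\le c/2$ for all $\theta$.

Now use the same schedules with a general $\rho$. By Girsanov's theorem and Pinsker's inequality, the transition laws change by $O(\eta_0\sqrt{T_0})$ in total variation. Also $|\rho-1|=O(\eta_0)$. For small $\eta_0$, the covariances under $\rho$ therefore satisfy $|M_{ij}(\theta)-c\theta_{ij}|\le c$. By Brouwer's theorem, $\theta\mapsto\theta-M(\theta)/c$ has a fixed point, at which $M(\theta)=0$. The lemma follows because $1,g_1,\dots,g_J$ span the range of $\Pi_{\mathcal Q}$. ■

*Lemma 2:* There is $c_0\in(0,1]$ such that $\mathcal T(Q)\le Cr^2/\delta$ for every cube $Q\subset\mathsf X$ of side $r\le c_0\delta$.

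*Proof:* For small $c_0$, Lemma 1 applies after rescaling and gives an operator $S$ of duration at most $2T_0r^2/\delta$. Let $e_0=1/8$ and $e_{k+1}=4e_k^2$, so that $e_k\to0$. We show by induction that every such cube has an operator $U\in\mathcal S_{C_1r^2/\delta}(Q)$ with $\|U-\Pi_Q\|\le e_k$.

For $k=0$, the Neumann semigroup works if $C_1$ is large. We take $C_1\ge8T_0$. For the inductive step, let $U'$ run the operators of stage $k$ simultaneously on the $3^d$ subcubes. Then $\|U'-\Pi_{\mathcal Q}\|\le e_k$, and hence $\|U'SU'-\Pi_Q\|\le2e_k$. The operator $U=(U'SU')^2$ satisfies $\|U-\Pi_Q\|\le4e_k^2$. Its duration is at most $(4C_1/9+4T_0)r^2/\delta\le C_1r^2/\delta$. ■

### C. Merging

Let $A,B$ be disjoint open subsets of $D$ that cover it up to a null set. Put $p=\mu(A)/\mu(D)$ and $\Pi=\Pi_A\Pi_B$. For $S\in\mathcal S_t(D)$, let $z(S)$ be the mean of $S1_A$ over $A$.

*Lemma 3:* (a) If a finite product $S$ of Neumann semigroups in $D$ has total duration $t$ and $z(S)\le p$, then

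$$\mathcal T(D)\le t+2\max\{\mathcal T(A),\mathcal T(B)\}.$$

(b) Let $F_1,F_2\subset B$ be disjoint compact sets with $\gamma_i=\mu(F_i)/\mu(D)\in[\gamma,1/2]$, and suppose that $C_P(D\setminus F_i)\le\Gamma$. Then such an $S$ exists with $t=\Gamma\log\big(16/(p\gamma^4)\big)$.

*Proof:* (a) Shrink all durations continuously to zero. Since $z(I)=1$, some resulting operator $S'$ has $z(S')=p$. On $D$, the operator $\Pi S'\Pi$ is a two-state Markov matrix that preserves $(p,1-p)$ and has this vector as its first row. So $\Pi S'\Pi=\Pi_D$.

(b) Normalize $\mu(D)=1$ and put $G_i=D\setminus F_i$. Then

$$\langle\Pi_{G_1}1_A,\Pi_{G_2}1_A\rangle=p^2\frac{1-\gamma_1-\gamma_2}{(1-\gamma_1)(1-\gamma_2)}\le p^2(1-\gamma^2).$$

Moreover, $\|\Pi_{G_i}1_A\|\le\sqrt2\,p$ and

$$\|(\mathsf N^{G_i}_{t/2}-\Pi_{G_i})1_A\|\le\sqrt p\,e^{-t/(2\Gamma)}=p\gamma^2/4.$$

For $S=\mathsf N^{G_1}_{t/2}\mathsf N^{G_2}_{t/2}$, it follows that $pz(S)\le p^2(1-\gamma^2+\gamma^2/\sqrt2+\gamma^4/16)\le p^2$. ■

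Fix $\varepsilon>0$ and a cubic grid so fine that $H$ oscillates by at most $\varepsilon$ on each closed cube. Put $h_Q=\min_{\bar Q}H$.

*Lemma 4:* Let some grid cubes form a rooted tree in which neighbors share a face. Suppose that $h_{Q'}\le h_Q+b$ whenever $Q'$ lies on the path from $Q$ to the root. If $D$ is the interior of the union of the closed cubes, then for small $\delta$,

$$\max\{C_P(D),\mathcal T(D)\}\le e^{(2b+3\varepsilon)/\delta}.$$

*Proof:* Let $f_0$ be the unweighted mean of $f$ over the root. Chaining the unweighted Poincaré inequality along the path from $Q$ bounds $\int_Q|f-f_0|^2dx$ by $C\int|\nabla f|^2dx$, taken over the cubes of the path. On these cubes, $\rho\ge e^{-2(b+\varepsilon)/\delta}\sup_Q\rho$. Summing over $Q$ gives

$$C_P(D)\le C\delta^{-1}e^{2(b+\varepsilon)/\delta}.$$

The same bound holds for every rooted subtree and for every box inside a grid cube.

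Bisect the grid $k$ times, with $k$ minimal such that the side is at most $c_0\delta$. Lemma 2 applies to the small cubes. Rebuild each grid cube by $dk$ rounds of pairwise merging of boxes. Then build $D$ from the root by adding one grid cube at a time.

Consider one merge, producing a set $D'$. Let $B$ be a part whose closure contains a minimizer of $H$ on $\overline{D'}$. Take for $F_1,F_2$ two small boxes of fixed relative size in a small cube of $B$ touching that minimizer. Then $\gamma\ge c\delta^d$ and $p\ge e^{-C/\delta}$, and the extension property gives $\Gamma\le C\,C_P(D')$. So Lemma 3 applies with $t\le C\delta^{-2}e^{2(b+\varepsilon)/\delta}$.

There are $dk+O(1)$ levels of merging, and $2^{dk}=O(\delta^{-d})$. Hence $\mathcal T(D)\le C\delta^{-d-2}e^{2(b+\varepsilon)/\delta}$. ■

Given a finite set $M$, choose for each of its points a closed grid cube containing it, and call these cubes roots. They are distinct if the grid is fine. Let $m(Q)$ be the least value of $\max h$ along a face-adjacent chain from $Q$ to a root. The closed cubes that meet a continuous path form a face-connected family. Therefore

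$$m(Q)\le h_Q+E(M)+\varepsilon.$$

Every cube of $\{m\le a\}$ is connected to a root within that set. Attaching these sets in order of increasing $a$ gives a spanning forest in which the path from $Q$ stays in $\{m\le m(Q)\}$. Each tree satisfies Lemma 4 with $b=E(M)+\varepsilon$.

For $|M|=1$, this and (11) give $\limsup\delta\log T^*\le2E_1$. Together with $T^*\ge2C_P$ and (5), this proves Proposition 3.

### D. The Two Valleys and the Lower Bounds

Assume $E_2<E_1$. Take $\varepsilon=(E_1-E_2)/10$ and a two-point set $M$ with $E(M)\le E_2+\varepsilon$. The two trees are the valleys $A$ and $B$. They have the path property of Section II with $E'=E_2+3\varepsilon$. By Lemma 4 and (5), for small $\delta$,

$$C_P(A),\ C_P(B),\ \mathcal T(A),\ \mathcal T(B)\ \le\ K:=e^{(2E_2+7\varepsilon)/\delta}\ \le\ e^{-12\varepsilon/\delta}C_P. \tag{12}$$

It suffices to prove the theorem along sequences $\delta\to0$ on which, after relabeling, $p=\mu(A)\le1/2$ and $p\to p_0$.

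Let $\psi\in H^1(\mathsf X)$ solve

$$\mathcal E(\psi,f)=\bar f_A-\bar f_B\quad\text{for all }f\in H^1(\mathsf X), \tag{13}$$

and put $R=\mathcal E(\psi)=\bar\psi_A-\bar\psi_B$. We have

$$\mathrm{Var}_\mu f=pq(\bar f_A-\bar f_B)^2+\|f-\Pi f\|^2,\qquad \|f-\Pi f\|^2\le K\mathcal E(f).$$

Hence $pqR\le C_P\le pqR+K$, and so $C_P\sim pqR$.

Take numbers $y_A,y_B$ with $py_A^2+qy_B^2$ bounded. Let $f$ be the affine function of $\psi$ whose means over $A$ and $B$ are $y_A$ and $y_B$. Then

$$\mathcal E(f)=\frac{(y_A-y_B)^2}{R},\qquad \|f^2-(\Pi f)^2\|_{L^1(\mu)}\to0. \tag{14}$$

Suppose that $p_0<1/2$, and take $y_A=\sqrt{q/p}$ and $y_B=\sqrt{p/q}$. Then $\mathcal E(f)\sim(q-p)^2/C_P$. The integrals of $f^2$ over $A$ and $B$ are $q+o(1)$ and $p+o(1)$. By Jensen's inequality,

$$\mathrm{Ent}\,f^2\ge\mathrm{Ent}\,\Pi(f^2)=(1+o(1))(q-p)\log(q/p).$$

If $p_0=1/2$, we use $C_{LS}\ge2C_P$ instead. In all cases,

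$$T^*\ge C_{LS}\ge(1-o(1))\,\Theta(p)\,C_P. \tag{15}$$

Next take any schedules of duration $\tau C_P$, and pass to a subsequence on which $z=z(P_\omega)$ converges. The mean of $P_\omega1_A$ over $B$ is $v=p(1-z)/q$. Apply (4) with $u_0=1_A+s$ for fixed $s>0$. By (14) and Jensen's inequality,

$$py_A^2\log\frac{1+s}{z+s}+qy_B^2\log\frac s{v+s}\le\tau pq(y_A-y_B)^2+o(1). \tag{16}$$

In the next two paragraphs, $p,q,z,v$ denote the limiting values.

If $p<1/2$, the previous choice of $y_A,y_B$ gives

$$q\log\frac{1+s}{z+s}+p\log\frac s{v+s}\le\tau(q-p)^2.$$

Letting $s\to0$ shows that $z>0$, and for $p=0$ it gives $z\ge e^{-\tau}=\Phi_0(\tau)$. For $p>0$, take $s=pz/(q-p)$. Then $qs=p(z+s)$ and $q(v+s)=p(1+s)$, so the inequality becomes

$$\log\frac{q-p+pz}{qz}\le(q-p)\tau.$$

This is equivalent to $z\ge\Phi_p(\tau)$.

If $p=1/2$, take $y_A=s+k$ and $y_B=s$ in (16), and then let $s\to\infty$. We obtain $2(1-z)(2k-z)\le\tau k^2$. The choice $k=2(1-z)/\tau$ gives $z\ge2/(2+\tau)=\Phi_{1/2}(\tau)$.

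Testing with $1_A-1_B$ shows that $\mathrm{err}(\omega)\ge2(z(P_\omega)-\mu(A))$. This proves the lower bound in (7).

### E. Parcels and the Upper Bounds

*Lemma 5:* Fix $n\ge2$ and $0<\eta<1/2$. There are disjoint compact *parcels* $A_1,\dots,A_n\subset A$ and $B_1,\dots,B_n\subset B$, with $\mu(A_i)/p$ and $\mu(B_i)/q$ tending to $(1-\eta)/n$, that have the following property. Let $G$ be obtained from $\mathsf X$ by deleting any of the parcels. Put $a=\mu(G\cap A)$, $b=\mu(G\cap B)$, and $\Pi'=\Pi_{G\cap A}\Pi_{G\cap B}$. Then

$$C_P(G)\sim\frac{ab}{a+b}\,R, \tag{17}$$

and, if $t/C_P$ is a fixed positive number,

$$\big\|\mathsf N^G_t-\Pi_G-e^{-t/C_P(G)}(\Pi'-\Pi_G)\big\|\to0. \tag{18}$$

*Proof:* Subdivide the grid cubes into cells of side $r\asymp\delta^2$. Call a cell of $A$ *low* if it does not touch the boundary of its grid cube and $H\le\inf_AH+\varepsilon$ on it. Define low cells of $B$ in the same way. The density $\rho$ varies by a bounded factor over distances of order $\delta$, so boundary cells carry a fraction $O(\delta)$ of each valley's mass. The other cells that are not low carry an exponentially small fraction.

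Inside every low cell place the same pattern of $n$ disjoint closed boxes, each of relative volume $(1-\eta)/n$. Let $A_i$ and $B_i$ be the unions of the $i$th boxes in the respective valleys. They have the stated masses, since $\rho$ varies by a factor $1+O(\delta)$ on a cell.

We show that low cells carry almost none of the energy of $\psi$. Let $x$ lie in a low cell of $A$. The ball of radius $r$ about $x$ lies in $A$. On this ball, $\rho\ge pe^{-3\varepsilon/\delta}$ and

$$\Delta\psi-\frac2\delta\nabla H\cdot\nabla\psi=-\frac2{\delta p}.$$

After rescaling the ball to unit size, the drift is bounded. The interior estimate for such equations [19, Theorem 8.17] bounds the value at the center by the $L^2$ norm of the solution and the supremum of the right-hand side. Since $\|\psi-\Pi\psi\|^2\le KR$, it gives

$$|\psi(x)-\bar\psi_A|\le C\delta^{-d}\Big(\frac{e^{3\varepsilon/\delta}KR}{p}\Big)^{1/2}+\frac{C}{p}=o(R).$$

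The last step uses (12) and $pR\ge C_P/2$. The same argument applies in $B$.

Thus, on low cells, $\psi$ takes values in a union $I$ of two intervals with $|I|=o(R)$. Use $f=\chi(\psi)$ in (13), where $\chi'=1_I$. This gives

$$\mathcal E_{\mathsf X\setminus G}(\psi)\le\mathcal E_{\{\psi\in I\}}(\psi)\le|I|=o(R). \tag{19}$$

Now extend $f\in H^1(G)$ cell by cell to $\hat f\in H^1(\mathsf X)$, with $\mathcal E(\hat f)\le C\mathcal E_G(f)$. Then

$$\int_G|f-\Pi'f|^2d\mu\le\|\hat f-\Pi\hat f\|^2\le CK\,\mathcal E_G(f). \tag{20}$$

Split $\mathcal E(\psi,\hat f)$ into integrals over $G$ and its complement. By (13) and (19), the means of $\hat f$ over $A$ and $B$ differ by at most $(1+o(1))\sqrt{R\,\mathcal E_G(f)}$. We have $a\ge cp$, $b\ge cq$, and $K/p=o(R)$. By (20), restricting these means to $G$ changes them by $o(1)\sqrt{R\,\mathcal E_G(f)}$. Hence

$$\int_G|f-\bar f_G|^2d\mu\le\Big((1+o(1))\frac{ab}{a+b}R+CK\Big)\mathcal E_G(f).$$

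This is the upper bound in (17), because $abR/(a+b)\asymp C_P$. The lower bound follows by testing with $\psi|_G$, whose energy is at most $R$ and whose two means differ by $(1+o(1))R$.

By (20) and the min–max principle, the second nonzero Neumann eigenvalue of $G$ is at least $1/(CK)$. Also by (20), the first nonconstant unit eigenfunction is within $o(1)$ of the one-dimensional range of $\Pi'-\Pi_G$. The spectral theorem now gives (18). ■

*The case $p_0=0$.* Use Lemma 5 with $n=2$ and $\eta=1/4$, and apply Lemma 3(b) with $F_i=B_i$. Here $\gamma_i\to3/8$, and (17) gives $C_P(\mathsf X\setminus F_i)\sim pR\sim C_P$. By (11) and (12),

$$T^*\le(1+o(1))\,C_P\log(1/p)\sim\Theta(p)\,C_P.$$

For use in (7), note that $S=\mathsf N^{\mathsf X}_{\tau C_P}$ satisfies $z(S)\le p+qe^{-\tau}=\Phi_p(\tau)+o(1)$.

*The case $p_0>0$.* Fix $\tau,m,n$, and $\eta$. Let $G_{ij}$ be obtained by deleting all parcels except $A_i$ and $B_j$. Apply to $1_A$ the operators $\mathsf N^{G_{ij}}_t$, with $t=\tau C_P/(mn)$, in the order of Section III. Their product $S$ has duration at most $\tau C_P$.

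By (17), $C_P(G_{ij})\sim\big(\eta+(1-\eta)/n\big)C_P$. The approximating operators in (18) preserve the functions that are constant on each parcel and on the remainder of each valley. Let $\delta\to0$ and then $\eta\to0$. The remainders lose their mass, and the action on the parcel values converges to (8) with $p=p_0$. By Proposition 4, for every $\zeta>0$ we can therefore choose $m,n,\eta$ so that

$$z(S)\le\Phi_p(\tau)+\zeta\quad\text{for all small }\delta. \tag{21}$$

If $\tau>\Theta(p_0)$ and $\zeta$ is small, then $z(S)\le p$. Lemma 3(a) and (11) give $T^*\le\tau C_P+2K+2$. Together with (15) and the previous case, this proves (6).

*The upper bound in (7).* In both cases we have a product of Neumann semigroups, of duration at most $\tau C_P$, that satisfies (21). Shrinking its durations if necessary, we may assume that

$$p\le z(S)\le\max\{p,\Phi_p(\tau)+\zeta\}.$$

The two rows of $\Pi S\Pi$ are at $\ell^1$ distances $2(z(S)-p)$ and $2(z(S)-p)p/q$ from $(p,q)$. Since $p\le q$, (11) and (12) give

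$$\mathrm{err}^*(\tau C_P+2K+3)\le2\big(\Phi_p(\tau)-p\big)_++2\zeta.$$

Since $K=o(C_P)$ and $\Phi_p$ is continuous, we may apply this with a slightly smaller $\tau$ and let $\zeta\to0$. This proves (7) and completes the proof of Theorem 1. ■

## References

[1] O. V. Poliannikov, E. Zhizhina, and H. Krim, "Global optimization by adapted diffusion," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[2] S. Geman and C.-R. Hwang, "Diffusions for global optimization," *SIAM J. Control Optim.*, vol. 24, pp. 1031–1043, 1986.

[3] T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu, "Diffusion for global optimization in $\mathbb R^n$," *SIAM J. Control Optim.*, vol. 25, pp. 737–753, 1987.

[4] T. Lelièvre, G. A. Pavliotis, G. Robin, R. Santet, and G. Stoltz, "Optimizing the diffusion coefficient of overdamped Langevin dynamics," arXiv:2404.12087, 2024.

[5] B. Engquist, K. Ren, and Y. Yang, "Sampling with adaptive variance for multimodal distributions," arXiv:2411.15220, 2024.

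[6] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, pp. 695–750, 1996.

[7] J. Hermon and Y. Peres, "A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities," arXiv:1609.07557, 2016.

[8] G. Menz and A. Schlichting, "Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape," *Ann. Probab.*, vol. 42, pp. 1809–1884, 2014.

[9] K. Miller, "Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients," *Arch. Ration. Mech. Anal.*, vol. 54, pp. 105–117, 1974.

[10] K. Rowan, "Superexponential dissipation enhancement on $\mathbb T^d$," arXiv:2509.02081, 2025.

[11] E. Hess-Childs and K. Rowan, "A universal total anomalous dissipator," arXiv:2501.18526, 2025.

[12] W. M. Kays and A. L. London, *Compact Heat Exchangers*, 3rd ed. New York: McGraw-Hill, 1984.

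[13] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, pp. 23–29, 2017.

[14] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[15] S. Zelik, "Inertial manifolds and finite-dimensional reduction for dissipative PDEs," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 144, pp. 1245–1327, 2014.

[16] R. A. Holley, S. Kusuoka, and D. W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, vol. 83, pp. 333–347, 1989.

[17] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, pp. 1141–1164, 1959.

[18] B. Simon, "A canonical decomposition for quadratic forms with applications to monotone convergence theorems," *J. Funct. Anal.*, vol. 28, pp. 377–385, 1978.

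[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer, 2001.
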